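# A Sharp Second-order Lower Bound on the Deployment Error in Distributed Stochastic Optimization with Decision-dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the accuracy of the decisions that a network of agents deploys while seeking a performative stable solution. Deng and Liu prove an $\mathcal O(1/k)$ bound for the deployed iterates of a gradient tracking method, and a central limit theorem with covariance $V$ for their time average, which is never deployed. We determine how closely deployed decisions can approach this covariance, for a fixed network and dimension. For quadratic losses and Gaussian data with unknown linear responses, we show that every algorithm has cumulative mean squared error at least
$$\operatorname{tr}(V)\ln K+\operatorname{tr}(\widetilde V)\ln\ln K-\mathcal O(1)$$
over $K$ rounds, in the local minimax sense. The matrix $\widetilde V$ weights each agent's share of $V$ by the number of directions in which its response is unknown. We then construct a gradient tracking method that attains both terms with a bounded remainder. This guarantee covers smooth, strongly convex losses and nonlinear distribution maps, under the usual sensitivity bound, local smoothness for each agent, and nondegenerate noise with moments of all orders.

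**Key words.** Decision-dependent distributions, performative stable solution, gradient tracking, local minimax lower bound, second-order efficiency.

## 1 Introduction

When data react to a decision, the decision must be put into service before those data can be collected. Every iterate of a learning algorithm then affects a population. We study the resulting cost for $n$ agents who cooperate on the problem
$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\mathbf E_{\xi_i\sim\mathcal D_i(x)}[\ell_i(x;\xi_i)].\tag{1}$$
Their target is the performative stable solution $x_{ps}$ of [12], which under convexity is the root of
$$R(x):=\frac1n\sum_{i=1}^nR_i(x),\qquad R_i(x):=\mathbf E_{\xi_i\sim\mathcal D_i(x)}[\nabla\ell_i(x;\xi_i)].$$
In round $k$, agent $i$ deploys $x_{i,k}$ and receives one sample from $\mathcal D_i(x_{i,k})$.

Deng and Liu [2] propose the gradient tracking method DSGTD-GD for this task. With step sizes of order $k^{-a}$, their Theorem 2 bounds the mean squared error of the deployed iterates by $\mathcal O(k^{-a})$, which is best at $a=1$. Their Theorem 3 identifies the asymptotic covariance $V$ of the time-averaged iterates, but requires $a<1$. We ask how far these two results can be merged. For a positive definite matrix $Q$, our criterion is the deployment error
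$$\mathcal E_K:=\frac1n\sum_{i=1}^n\sum_{k=1}^K\mathbf E\|x_{i,k}-x_{ps}\|_Q^2.\tag{2}$$
Deploying a decision with error covariance $V/k$ in every round would give $\mathcal E_K=\operatorname{tr}(QV)\ln K+\mathcal O(1)$.

The rate $\mathcal O(1/k)$ for greedy deployment is established in [3, 11] for one agent and in [9] for a network. [1] prove that averaged iterates are locally asymptotically minimax, and [17] study efficient estimation with several players. These efficiency results concern the final estimator. On the cost of deployment, [5] bound the number of deployed models. [10] show that exact retraining has bounded cumulative loss below a stability threshold, and give a lower bound for noisy problems above it.

The closest earlier work is on adaptive stochastic approximation. For a scalar root with unknown slope $\beta$ and noise variance $\sigma^2$, Lai and Robbins [8] construct designs whose cumulative squared error is $(1+o(1))\sigma^2\beta^{-2}\ln K$ almost surely, the same as for a known slope. [15] develops multivariate adaptive procedures, and [7] proves logarithmic laws for self-tuning regulators. These results concern the leading order, at which ignorance of the slope costs nothing. To our knowledge, the next term has not been determined even for $n=d=1$. Our contributions are the following.

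- For quadratic losses and Gaussian linear responses, we prove that
$$\sup\big\{\mathcal E_K-\operatorname{tr}(QV)\ln K-\operatorname{tr}(Q\widetilde V)\ln\ln K\big\}\ge-C$$
over any open set of parameters with invertible Jacobian $\nabla R$, where $\widetilde V$ is defined in (3). The algorithm may be centralized, may know $K$, and may let the agents deploy different decisions. If no part of the Jacobians is known, then $\widetilde V=dV$.

- Under Assumptions 1–4 below, we give a gradient tracking method with a learned preconditioner, DSGT-LP, for which
$$\mathcal E_K=\operatorname{tr}(QV)\ln K+\operatorname{tr}(Q\widetilde V)\ln\ln K+\mathcal O(1)$$
for every $Q$. Both coefficients in the lower bound are therefore exact, and the network topology affects only the bounded remainder.

The lower bound uses the integration by parts behind the van Trees inequality [6]. It also uses the connection between accumulated prediction error and the log-determinant of a design, which is familiar from [14, 16]. Here the design consists of the deployment errors themselves. A nearly optimal algorithm must have a design scatter of order $\ln K$ in every direction, and the logarithm of this scatter produces the second term.

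Section 2 states the assumptions and the algorithm. Sections 3 and 4 prove the lower and upper bounds, Section 5 evaluates them on an example, and Section 6 concludes. Appendix A contains three elementary lemmas.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, $\|x\|_Q^2:=x^\top Qx$ and $\|Z\|_p:=(\mathbf E\|Z\|^p)^{1/p}$. A bar over a vector denotes its average over the agents, and $\tilde x_{i,k}:=\frac1k\sum_{l\le k}x_{i,l}$. The σ-algebra $\mathcal F_k$ is generated by the samples of the first $k$ rounds and any random seed of the algorithm. The samples of round $k$ are conditionally independent given $\mathcal F_{k-1}$. The positive constants $c,C$ may change between lines and never depend on $k$ or $K$.

## 2 Preliminaries and algorithm

### 2.1 Assumptions

**Assumption 1. [Network]** The communication graph is undirected and connected. Its weight matrix $\mathbf W=[w_{ij}]$ is nonnegative and doubly stochastic, with $\rho:=\|\mathbf W-\frac1n\mathbf 1\mathbf 1^\top\|_{\rm op}<1$.

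**Assumption 2. [Losses and distribution maps]**

(a) For every $x'$, the function $\frac1n\sum_i\mathbf E_{\xi_i\sim\mathcal D_i(x')}\ell_i(\cdot;\xi_i)$ is $\mu$-strongly convex.

(b) $\|\nabla\ell_i(x;\xi)-\nabla\ell_i(x';\xi')\|\le L(\|x-x'\|+\|\xi-\xi'\|)$.

(c) Each $\mathcal D_i$ is $\epsilon_i$-Lipschitz in the Wasserstein-1 distance, and $\bar\mu:=\mu-L\epsilon_{\rm avg}>0$, where $\epsilon_{\rm avg}:=\frac1n\sum_i\epsilon_i$.

Under Assumption 2, each $R_i$ is Lipschitz and $R$ is $\bar\mu$-strongly monotone. Hence $x_{ps}$ exists and is unique.

**Assumption 3. [Smoothness and noise]**

(a) There are matrices $G_i$ and a constant $L'$ such that, for all $x$,
$$\|R_i(x)-R_i(x_{ps})-G_i(x-x_{ps})\|\le L'\|x-x_{ps}\|^2.$$

(b) For every $p\ge2$ there is $\sigma_p$ such that $\|\nabla\ell_i(x;\xi_i)-R_i(x)\|_p\le\sigma_p(1+\|x-x_{ps}\|)$ when $\xi_i\sim\mathcal D_i(x)$.

(c) The matrix $\Sigma:=n^{-2}\sum_i\Sigma_i$ is positive definite, where $\Sigma_i$ is the covariance of $\nabla\ell_i(x_{ps};\xi_i)$ under $\mathcal D_i(x_{ps})$.

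**Assumption 4. [Unknown directions]** Agent $i$ knows a matrix $H_i\in\mathbb R^{d\times d}$ and a matrix $P_i\in\mathbb R^{s_i\times d}$ with orthonormal rows, $0\le s_i\le d$, such that $G_i=H_i-B_iP_i$ for some unknown $B_i$.

Assumption 3 is stronger than its counterpart in [2]: it asks for local smoothness of each $R_i$, for all moments, and for nondegenerate noise. Assumption 4 is no restriction, because it always holds with $H_i=0$ and $P_i=\mathbf I$. A smaller $s_i$ describes, for example, a quadratic loss whose data respond only to the features $P_ix$.

With $G:=\frac1n\sum_iG_i$, define
$$V_i:=\frac1{n^2}G^{-1}\Sigma_iG^{-\top},\qquad V:=\sum_{i=1}^nV_i,\qquad\widetilde V:=\sum_{i=1}^ns_iV_i.\tag{3}$$
The matrix $V=G^{-1}\Sigma G^{-\top}$ is the covariance in [2, Theorem 3].

### 2.2 DSGT-LP

Fix $\alpha\ge2/\bar\mu$, and put
$$\tau_k:=\ln(k+2),\qquad h_k:=\tau_k^{1/20},\qquad T_m:=\lceil e^{m^3}\rceil,\qquad k_m:=T_m+n.$$
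The rounds $k_m\le k<k_{m+1}$ form epoch $m\ge1$. Given a preconditioner $\Gamma_k$, define
$$\Psi_k(y):=\alpha y+\operatorname{Proj}_k\big((\Gamma_k-\alpha\mathbf I)y\big),$$
where $\operatorname{Proj}_k$ is the projection onto the ball of radius $h_k\sqrt k$ about the origin.

---

**Algorithm 1** Distributed Stochastic Gradient Tracking with a Learned Preconditioner (DSGT-LP)

**Require:** deterministic points $x_{i,1}$; $X_{i,0}=Y_{i,0}=0$; $\Gamma_k=\alpha\mathbf I$ for $k<k_1$.

**For** $k=1,2,\dots$, each agent $i$ performs the following steps.

1. **Sampling.** Deploy $x_{i,k}$, draw $\xi_{i,k}\sim\mathcal D_i(x_{i,k})$ and set $g_{i,k}=\nabla\ell_i(x_{i,k};\xi_{i,k})$.
2. **Tracking.** Set $X_{i,k}=\sum_jw_{ij}X_{j,k-1}+x_{i,k}$ and $Y_{i,k}=\sum_jw_{ij}Y_{j,k-1}+g_{i,k}$.
3. **Decision.** Set $x_{i,k+1}=\big(X_{i,k}-\Psi_k(Y_{i,k})\big)/k$.
4. **Preconditioner, only if $k=T_m$.** Compute $S_{i,m}=\sum_{l\le k}(x_{i,l}-\tilde x_{i,k})(x_{i,l}-\tilde x_{i,k})^\top$. If $S_{i,m}\succeq m^{9/5}\mathbf I$, compute the least squares slope $\hat B_i$ of $H_ix_{i,l}-g_{i,l}$ on $(1,P_ix_{i,l})$, $l\le k$. Relay $H_i-\hat B_iP_i$, or a failure flag, to all agents during the next $n$ rounds. If no agent fails and $\hat G_m:=\frac1n\sum_i(H_i-\hat B_iP_i)$ is invertible with $\|\hat G_m^{-1}\|_{\rm op}\le\alpha$, use the preconditioner $\hat G_m^{-1}$ in epoch $m$. Otherwise use $\alpha\mathbf I$.

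---

The increments $Y_{i,k}-Y_{i,k-1}$ obey the gradient tracking recursion of [2, 13], and the cumulative form is that of distributed dual averaging [4]. When the projection is inactive and $\Gamma_k=\hat G_m^{-1}$, Step 3 is a Newton step from the average past decision. As in [8], the slope is learned from the fluctuations of the iterates, without added perturbations.

Double stochasticity gives $\bar X_k=\sum_{l\le k}\bar x_l$ and $\bar Y_k=\sum_{l\le k}\bar g_l$. For this and any other algorithm, we write
$$\nu_{i,k}:=\nabla\ell_i(x_{i,k};\xi_{i,k})-R_i(x_{i,k}),\qquad M_k:=\sum_{l\le k}\bar\nu_l.$$

## 3 Lower bound for all algorithms

Fix symmetric positive definite matrices $H_i$ and $\Sigma_i$, and matrices $P_i$ as in Assumption 4. Consider the problems
$$\ell_i(x;\xi)=\tfrac12x^\top H_ix-x^\top\xi,\qquad\mathcal D_i(x)=\mathcal N(b_i+B_iP_ix,\ \Sigma_i).\tag{4}$$
The unknown parameter is $\Theta=(\Theta_1,\dots,\Theta_n)$ with $\Theta_i=[b_i,B_i]$. With the column vector $\phi_i(x):=(1,P_ix)$, we have $R_i(x)=H_ix-\Theta_i\phi_i(x)$. Let $\mathcal U$ be any nonempty open set of parameters on which $G$ is invertible. In this section, an algorithm is any rule that chooses $\mathcal F_{k-1}$-measurable decisions $x_{1,k},\dots,x_{n,k}$. It may depend on $K$, $\mathcal U$ and all the fixed matrices.

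Let $\gamma$ be the Gaussian prior under which all columns of all $\Theta_i$ are independent, and those of $\Theta_i$ have law $\mathcal N(0,\Sigma_i)$. Choose a smooth function $\chi$ with compact support in $\mathcal U$ and $\int\chi^2d\gamma=1$, and put $d\pi:=\chi^2d\gamma$. Expectations over the parameter and the data satisfy $\mathbf E_\pi[Z]=\mathbf E_\gamma[\chi^2Z]$. Products containing $\chi$ are set to zero outside its support. On the support, $G$, $G^{-1}$, $x_{ps}$ and $v_i:=\operatorname{tr}(QV_i)$ are bounded. No constant in this section depends on the algorithm.

Write
$$\phi_{i,k}:=\phi_i(x_{i,k}),\qquad\Lambda_{i,k}:=\mathbf I+\sum_{l\le k}\phi_{i,l}\phi_{i,l}^\top,\qquad\hat\Theta_{i,k}:=\sum_{l\le k}\xi_{i,l}\phi_{i,l}^\top\Lambda_{i,k}^{-1}.$$
Under $\gamma$ and given $\mathcal F_k$, the matrices $\Theta_i$ are independent and Gaussian, with means $\hat\Theta_{i,k}$ and
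$$\operatorname{Cov}(\Theta_iu,\Theta_iu'\mid\mathcal F_k)=(u^\top\Lambda_{i,k}^{-1}u')\,\Sigma_i.\tag{5}$$
The error in round $k$ splits as
$$e_k:=\frac1n\sum_i\|x_{i,k}-x_{ps}\|_Q^2=\|\bar x_k-x_{ps}\|_Q^2+\delta_k,\qquad\delta_k:=\frac1n\sum_i\|x_{i,k}-\bar x_k\|_Q^2.$$

We first prove a one-round inequality, which will be applied with two different test vectors.

**Lemma 1.** *Let $u_i\in\mathbb R^{s_i+1}$ be $\mathcal F_{k-1}$-measurable, and put $\eta:=\frac1n\sum_i(\Theta_i-\hat\Theta_{i,k-1})\Lambda_{i,k-1}u_i$. With $\mathbf E'[\cdot]:=\mathbf E_\gamma[\cdot\mid\mathcal F_{k-1}]$,*
$$\begin{aligned}\mathbf E'[\chi^2e_k]\ge{}&\mathbf E'\Big[\chi^2\Big(\delta_k+\tfrac12\|\bar x_k-x_{ps}+G^{-1}\eta\|_Q^2\Big)\Big]\\&+\sum_i\mathbf E'[\chi^2v_i]\big(2\phi_i(\bar x_k)^\top u_i-u_i^\top\Lambda_{i,k-1}u_i\big)-C\sum_i\|u_i\|^2.\end{aligned}$$

*Proof.* Put $\Phi:=\chi^2G^{-\top}QG^{-1}$, $\zeta:=R(\bar x_k)+\eta$ and $|u|^2:=\sum_i\|u_i\|^2$. Since $R(\bar x_k)=G(\bar x_k-x_{ps})$,
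$$\chi^2\|\bar x_k-x_{ps}\|_Q^2=\zeta^\top\Phi\zeta-2\eta^\top\Phi\zeta+\eta^\top\Phi\eta.\tag{6}$$
For $1\le a\le d$, let $\Sigma_i^{(a)}$ be the $a$-th column of $\Sigma_i$. Let $D_a$ be the derivative in $\Theta$, with the data held fixed, along the direction $(\frac1n\Sigma_i^{(a)}u_i^\top)_{i\le n}$. By (5), this direction is the conditional covariance of $\Theta$ with $\eta_a$. Gaussian integration by parts therefore gives $\mathbf E'[\eta_af]=\mathbf E'[D_af]$ for every smooth, compactly supported $f$. Moreover,
$$D_a\eta=\frac1{n^2}\sum_i\Sigma_i^{(a)}\,u_i^\top\Lambda_{i,k-1}u_i,\qquad D_aR(\bar x_k)=-\frac1{n^2}\sum_i\Sigma_i^{(a)}\,u_i^\top\phi_i(\bar x_k),$$
and $n^{-2}\operatorname{tr}(\Phi\Sigma_i)=\chi^2v_i$. Integrating by parts once in the first line below and twice in the second, we obtain
$$\begin{aligned}\mathbf E'[\eta^\top\Phi\zeta]&=\sum_i\mathbf E'[\chi^2v_i]\big(u_i^\top\Lambda_{i,k-1}u_i-u_i^\top\phi_i(\bar x_k)\big)+\sum_{a,b}\mathbf E'[\zeta_bD_a\Phi_{ab}],\\\mathbf E'[\eta^\top\Phi\eta]&=\sum_i\mathbf E'[\chi^2v_i]\,u_i^\top\Lambda_{i,k-1}u_i+\sum_{a,b}\mathbf E'[D_bD_a\Phi_{ab}].\end{aligned}$$
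The form of $\Phi$ gives $\Phi\succeq c\chi^2\mathbf I$, $\|D_a\Phi\|\le C|\chi||u|$ and $\|D_bD_a\Phi\|\le C|u|^2$. By Young's inequality,
$$2\Big|\sum_{a,b}\zeta_bD_a\Phi_{ab}\Big|\le\tfrac12\zeta^\top\Phi\zeta+C|u|^2.$$
Substitute these relations into (6), and note that $\zeta^\top\Phi\zeta=\chi^2\|\bar x_k-x_{ps}+G^{-1}\eta\|_Q^2$. □

**Theorem 1.** *For the family (4), every set $\mathcal U$ as above and every positive definite $Q$, there is a constant $C$ such that every algorithm satisfies, for all $K\ge3$,*
$$\int\Big[\mathcal E_K-\operatorname{tr}(QV)\ln K-\operatorname{tr}(Q\widetilde V)\ln\ln K\Big]\,d\pi(\Theta)\ge-C.\tag{7}$$
*In particular, the supremum of the bracket over $\mathcal U$ is at least $-C$.*

*Proof.* We may assume that $\int\mathcal E_Kd\pi=\mathbf E_\pi\sum_{k\le K}e_k$ is finite.

**Step 1: distance to an oracle trajectory.** Apply Lemma 1 with $u_i=(1/k,0,\dots,0)^\top$. The first diagonal entry of $\Lambda_{i,k-1}$ is $k$, so
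$$2\phi_i(\bar x_k)^\top u_i-u_i^\top\Lambda_{i,k-1}u_i=1/k.$$
Since $\nu_{i,l}=\Theta_i\phi_{i,l}-\xi_{i,l}$, we also have $\eta=(M_{k-1}+\bar b)/k$. Define
$$o_k:=-\frac{G^{-1}M_{k-1}}k,\qquad Z:=\sum_{k\le K}\sum_i\|x_{i,k}-x_{ps}-o_k\|^2.$$
The $k$-th summand of $Z$ is at most $C\big(\delta_k+\|\bar x_k-x_{ps}+G^{-1}\eta\|_Q^2+k^{-2}\big)$. Summing Lemma 1 over $k$ yields
$$\int\mathcal E_K\,d\pi\ge\mathbf E_\pi[\operatorname{tr}(QV)]\ln K+c\,\mathbf E_\pi Z-C.\tag{8}$$
Thus (7) holds whenever $c\,\mathbf E_\pi Z\ge\mathbf E_\pi[\operatorname{tr}(Q\widetilde V)]\ln\ln K$. It remains to treat the case
$$\mathbf E_\pi Z\le C\ln\ln K.\tag{9}$$

**Step 2: a log-determinant bound.** Put $q_{i,k}:=\phi_{i,k}^\top\Lambda_{i,k-1}^{-1}\phi_{i,k}$, so that
$$\sum_{k\le K}\ln(1+q_{i,k})=\ln\det\Lambda_{i,K}.$$
Let $\mathcal J:=\{k\le K:\max_iq_{i,k}>1\}$. The event $\{k\in\mathcal J\}$ belongs to $\mathcal F_{k-1}$.

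For $k\notin\mathcal J$, apply Lemma 1 with $u_i=u_{i,k}:=\Lambda_{i,k}^{-1}\phi_{i,k}$. The number $\lambda:=\phi_{i,k}^\top u_{i,k}=q_{i,k}/(1+q_{i,k})$ is at most $\frac12$, and hence
$$2\phi_{i,k}^\top u_{i,k}-u_{i,k}^\top\Lambda_{i,k-1}u_{i,k}=\lambda+\lambda^2\ge-\ln(1-\lambda)=\ln(1+q_{i,k}).$$
Lemma 1 involves $\phi_i(\bar x_k)$ in place of $\phi_{i,k}$. The disagreement term pays for the difference, because
$$2\sum_iv_i\|x_{i,k}-\bar x_k\|\|u_{i,k}\|\le\delta_k+C\sum_i\|u_{i,k}\|^2.$$
By the Sherman–Morrison formula, $u_{i,k}u_{i,k}^\top\preceq\Lambda_{i,k-1}^{-1}-\Lambda_{i,k}^{-1}$ for all $k$. Thus $\sum_k\|u_{i,k}\|^2\le s_i+1$, and we conclude that
$$\mathbf E_\pi\sum_{k\notin\mathcal J}e_k\ge\mathbf E_\pi\sum_{k\notin\mathcal J}\sum_iv_i\ln(1+q_{i,k})-C.\tag{10}$$

The rounds in $\mathcal J$ are treated pathwise. Put $A:=\sum_{k\in\mathcal J}\sum_i\ln(1+q_{i,k})$ and $e_{\mathcal J}:=\sum_{k\in\mathcal J}e_k$. Deleting the other rounds from the design can only increase each $q_{i,k}$, so
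$$|\mathcal J|\ln2\le A\le\sum_i\ln\det\Big(\mathbf I+\sum_{k\in\mathcal J}\phi_{i,k}\phi_{i,k}^\top\Big)\le C\ln(1+C|\mathcal J|+Ce_{\mathcal J}).$$
It follows that $A\le C\ln(1+CA)+C\ln(1+Ce_{\mathcal J})$, and therefore $A\le C+C\ln(1+e_{\mathcal J})$. In particular, $e_{\mathcal J}\ge A\max_iv_i-C$. Adding this to (10) gives
$$\int\mathcal E_K\,d\pi\ge\sum_i\mathbf E_\pi[v_i\ln\det\Lambda_{i,K}]-C.\tag{11}$$

**Step 3: the size of the design.** Let $S_i$ and $S^o$ be the centered scatter matrices of $(x_{i,k})_{k\le K}$ and $(o_k)_{k\le K}$. For example,
$$S^o=\sum_ko_ko_k^\top-\frac1K\Big(\sum_ko_k\Big)\Big(\sum_ko_k\Big)^\top.$$
Taking the Schur complement of the first entry of $\Lambda_{i,K}$ gives
$$\det\Lambda_{i,K}\ge K\det(\mathbf I+P_iS_iP_i^\top)\ge K.\tag{12}$$
Given $\Theta$, the sequence $M_k$ is a Gaussian random walk with step covariance $\Sigma$. Lemma 6 with $U_k=M_k$, together with $\|\sum_ko_k\|_4\le C\sqrt K$, shows that
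$$\mathbf E_\pi\|S^o-V\ln K\|^2\le C\ln K.$$
Centering is an orthogonal projection, so $\sqrt{z^\top S_iz}\ge\sqrt{z^\top S^oz}-\sqrt Z$ for every unit vector $z$. Choose $c_0>0$ with $V\succeq8c_0\mathbf I$ on the support of $\chi$. On the event
$$\{S^o\succeq4c_0(\ln K)\mathbf I\}\cap\{Z\le c_0\ln K\}$$
we then have $S_i\succeq c_0(\ln K)\mathbf I$, and (12) gives $\ln\det\Lambda_{i,K}\ge\ln K+s_i\ln\ln K-C$.

By Chebyshev's inequality, Markov's inequality and (9), the complementary event has probability at most $C(1+\ln\ln K)/\ln K$. On it we use $\det\Lambda_{i,K}\ge K$. Therefore
$$\mathbf E_\pi[v_i\ln\det\Lambda_{i,K}]\ge\mathbf E_\pi[v_i](\ln K+s_i\ln\ln K)-C-C\frac{(1+\ln\ln K)^2}{\ln K}.$$
The last term is bounded, so (11) implies (7). □

Theorem 1 limits the speed at which deployed decisions can become efficient. Suppose that some $s_i$ is positive and that $\sup_{\mathcal U}\mathbf Ee_k$ is finite for each $k$. Then, for any $\theta<1$, the bound
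$$\mathbf Ee_k\le\frac{\operatorname{tr}(QV)}k+\theta\,\frac{\operatorname{tr}(Q\widetilde V)}{k\ln k}$$
cannot hold throughout $\mathcal U$ for all large $k$, since its sum would contradict (7). In particular, no method can sharpen [2, Theorem 2] to a locally uniform bound $\operatorname{tr}(V)/k+\mathcal O(k^{-1-\kappa})$ with $\kappa>0$.

## 4 Convergence of DSGT-LP

Assumptions 1–4 are in force throughout this section. Algorithm 1 commutes with translations of the decision variable, so we take $x_{ps}=0$ in the lemmas and proofs.

We write $Z_k=\mathcal O_*(r_k)$ if $\|Z_k\|_p\le C_pr_k$ for every $p\ge2$. By Hölder's inequality, such bounds can be multiplied. A sequence of events is called *rare* if its probabilities are $\mathcal O(\tau_k^{-q})$ for every $q$. Its indicators are then $\mathcal O_*(\tau_k^{-q})$ for every $q$. If $Z_k=\mathcal O_*(r_k)$, then $\{\|Z_k\|>c\,r_k\tau_k^{\kappa}\}$ is rare for all $c,\kappa>0$. In epoch $m$, the number $\tau_k$ is of order $m^3$, and we abbreviate it to $\tau$. Finally, let
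$$\Delta_k:=\mathbf I-G\Gamma_k,\qquad a_k:=\frac1n\sum_iR_i(x_{i,k+1}).$$
Both are $\mathcal F_k$-measurable, $\Delta_k$ is bounded, and
$$\bar Y_{k+1}=\bar Y_k+a_k+\bar\nu_{k+1}.\tag{13}$$

The first lemma reduces the algorithm to a linear recursion.

**Lemma 2.** *The iterates of Algorithm 1 have the following properties.*

*(i) $x_{i,k}=\mathcal O_*(k^{-1/2})$ and $\bar Y_k=\mathcal O_*(k^{1/2})$.*

*(ii) The event $\{\Gamma_k\ne\alpha\mathbf I,\ \|\Delta_k\|_{\rm op}>\frac18\}$ is rare.*

*(iii) Up to errors $\mathcal O_*(\tau^{-2}k^{-1/2})$,*
$$Gx_{i,k+1}\approx a_k\approx\frac{\Delta_k\bar Y_k-M_k}k,\qquad x_{i,k+1}-\tilde x_{i,k}\approx-\frac{\Gamma_k\bar Y_k}k.\tag{14}$$

*Proof.* **Step 1: a bound valid for any preconditioner.** Fix $p$. Put $A_k:=1+\max_{i,\,l\le k}\|x_{i,l}\|_p$ and $z_k:=(\bar X_k-\alpha\bar Y_k)/k$. Assumptions 2 and 3(b) give $\|g_{i,l}\|_p\le CA_k$ for $l\le k$. Hence $A_{k+1}\le CA_k$ and $\|\bar\nu_{k+1}\|_p\le CA_k$. Unrolling the tracking recursions and using $\rho<1$ gives
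$$\|X_{i,k}-\bar X_k\|_p+\|Y_{i,k}-\bar Y_k\|_p\le CA_k.\tag{15}$$
Because the projected term has norm at most $h_k\sqrt k$, we get $\|x_{i,k+1}-z_k\|_p\le C(A_k+h_k)/\sqrt k$. The definition of $z_k$ now yields
$$z_{k+1}=z_k-\frac{\alpha R(z_k)}{k+1}+\frac{r_k-\alpha\bar\nu_{k+1}}{k+1},\qquad r_k:=\bar x_{k+1}-z_k-\alpha\big(a_k-R(z_k)\big).$$
Here $r_k$ is $\mathcal F_k$-measurable and $\|r_k\|_p\le C(A_k+h_k)/\sqrt k$. Since $\alpha\bar\mu\ge2$, for large $k$ and all $z$ we have
$$\Big\|z-\frac{\alpha R(z)}{k+1}\Big\|^2\le\Big(1-\frac3k\Big)\|z\|^2.$$
Lemma 4 and Young's inequality give
$$\|z_{k+1}\|_p^2\le\Big(1-\frac2k\Big)\|z_k\|_p^2+\frac{C(A_k+h_k)^2}{k^2}.$$
As $A_k+h_k$ is nondecreasing, induction gives $\|z_k\|_p\le C(A_k+h_k)/\sqrt k$. The same bound holds for $\|x_{i,k+1}\|_p$. For large $k$ this implies $A_{k+1}\le\max\{A_k,2+A_k/2\}$, so $A_k$ is bounded. Consequently,
$$x_{i,k}=\mathcal O_*(h_kk^{-1/2}),\qquad\nu_{i,k}=\mathcal O_*(1),\qquad M_k=\mathcal O_*(k^{1/2}).\tag{16}$$

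**Step 2: linearization.** The map $\Psi_k$ is $3\alpha$-Lipschitz, so (15) gives
$$x_{i,k+1}=\frac{\bar X_k-\Psi_k(\bar Y_k)}k+\mathcal O_*(k^{-1}).\tag{17}$$
In particular, $x_{i,k}-\bar x_k=\mathcal O_*(1/k)$ and $\tilde x_{i,k}=\bar X_k/k+\mathcal O_*(\tau/k)$. By Assumption 3(a), (16) and $R(0)=0$, we have $a_k=G\bar x_{k+1}+\mathcal O_*(\tau/k)$. Summing (13) gives
$$\bar Y_k=G\bar X_k+M_k+\mathcal O_*(\tau^2)=\mathcal O_*(h_k\sqrt k).$$
Eliminating $\bar X_k$ from (17), we find that both $Gx_{i,k+1}$ and $a_k$ equal
$$\frac{\bar Y_k-G\Psi_k(\bar Y_k)-M_k}k+\mathcal O_*(\tau^2/k).\tag{18}$$

**Step 3: accepted preconditioners are accurate.** Let $\omega_{i,l}:=R_i(x_{i,l})-R_i(0)-G_ix_{i,l}$, so that $\|\omega_{i,l}\|\le L'\|x_{i,l}\|^2$. If no agent fails at time $T_m$, the least squares formula gives
$$\hat G_m-G=\frac1n\sum_iN_{i,m}P_i^\top(P_iS_{i,m}P_i^\top)^{-1}P_i,\tag{19}$$
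where terms with $s_i=0$ vanish and
$$N_{i,m}:=\sum_{l\le T_m}(\nu_{i,l}+\omega_{i,l})(x_{i,l}-\tilde x_{i,T_m})^\top.$$
By (16) and Lemma 4, the martingale $N^0_{i,m}:=\sum_{l\le T_m}\nu_{i,l}x_{i,l}^\top$ is $\mathcal O_*(\tau^{11/20})$. The term $(\sum_l\nu_{i,l})\tilde x_{i,T_m}^\top$ is $\mathcal O_*(\tau^{1/20})$, and the terms containing $\omega_{i,l}$ are $\mathcal O_*(1)$. The threshold $m^{9/5}$ is of order $\tau^{3/5}$. Therefore
$$(\hat G_m-G)\,\mathbf 1\{\text{no agent fails}\}=\mathcal O_*(\tau^{-1/20}).\tag{20}$$
An accepted preconditioner has $\Delta_k=(\hat G_m-G)\hat G_m^{-1}$ with $\|\hat G_m^{-1}\|_{\rm op}\le\alpha$. This proves (ii).

**Step 4: removing the factor $h_k$.** For each $y$ there is $t\in[0,1]$ with $\Psi_k(y)=t\Gamma_ky+(1-t)\alpha y$. Strong monotonicity gives $y^\top Gy\ge\bar\mu\|y\|^2$. Outside the event in (ii), we thus have $y^\top G\Psi_k(y)\ge\frac78\|y\|^2$, and for large $k$,
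$$\Big\|y+\frac{y-G\Psi_k(y)}k\Big\|\le\Big(1+\frac1{4k}\Big)\|y\|.$$
On the event in (ii), we use $\|\Psi_k(y)\|\le\alpha\|y\|$, the bound $\bar Y_k=\mathcal O_*(h_k\sqrt k)$ and the rarity of the event. With (18), this gives
$$\|\bar Y_k+a_k\|_p\le\Big(1+\frac1{4k}\Big)\|\bar Y_k\|_p+\frac C{\sqrt k}.$$
By (13), Lemma 4 and Young's inequality, $\|\bar Y_{k+1}\|_p^2\le(1+\frac3{4k})\|\bar Y_k\|_p^2+C$ for large $k$. Hence $\bar Y_k=\mathcal O_*(\sqrt k)$.

The projection in $\Psi_k(\bar Y_k)$ is active only on $\{2\alpha\|\bar Y_k\|>h_k\sqrt k\}$, which is now seen to be rare. Thus $\Psi_k(\bar Y_k)=\Gamma_k\bar Y_k+\mathcal O_*(\tau^{-2}\sqrt k)$. Substitution into (17) and (18) proves (iii), and (i) follows. □

The matrix $\Delta_k$ is constant in epoch $m$, and we denote it by $\Delta^{(m)}$. The next lemma computes its second moment.

**Lemma 3.** *We have $\Delta^{(m)}=\mathcal O_*(\tau^{-1/2})$ and*
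$$G^{-1}\,\mathbf E\big[\Delta^{(m)}\Sigma\Delta^{(m)\top}\big]\,G^{-\top}=\frac{\widetilde V}{m^3}+\mathcal O(\tau^{-11/10}).$$

*Proof.* **Step 1: rejection is rare.** Let $m$ be large and consider the window $k_{m-1}\le k<T_m$, in which $\Gamma_k$ is constant. Its logarithmic length $\ell:=\ln(T_m/k_{m-1})$ is of order $\tau^{2/3}$. With sums over this window, put
$$F:=\sum_k\frac{\bar Y_k\bar Y_k^\top}{k^2},\qquad Z:=\sum_k\|a_k\|^2=\mathcal O_*(\ell).$$
Lemmas 2 and 5 give
$$\mathbf E[\nu_{i,k+1}\nu_{i,k+1}^\top\mid\mathcal F_k]=\Sigma_i+\mathcal O_*(k^{-1/6}),\tag{21}$$
so Lemma 6 applies to (13). By the Cauchy–Schwarz inequality, simultaneously for all unit vectors $z$,
$$z^\top Fz+2\sqrt{Z\,z^\top Fz}\ge\ell\,\lambda_{\min}(\Sigma)-\mathcal O_*(\sqrt\ell).$$
Outside a rare event, the right side is at least $c\ell$ and $Z\le\ell\tau^{1/30}$. Then $F\succeq c\tau^{19/30}\mathbf I$.

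Next, use the identity
$$S_{i,m}=\sum_{k<T_m}\frac k{k+1}(x_{i,k+1}-\tilde x_{i,k})(x_{i,k+1}-\tilde x_{i,k})^\top$$
and the second relation in (14), whose squared errors sum to $\mathcal O_*(1)$. By Lemma 2(ii), the smallest singular value of the preconditioner in the window is bounded below outside a rare event. Hence, outside a rare event,
$$S_{i,m}\succeq c\tau^{19/30}\mathbf I\succeq m^{9/5}\mathbf I.$$
By (20), outside a further rare event we have $\|\hat G_m-G\|_{\rm op}\le\bar\mu/2$, and then $\|\hat G_m^{-1}\|_{\rm op}\le2/\bar\mu\le\alpha$. So rejection of $\hat G_m$ is rare.

**Step 2: expansion of the estimator.** With Lemma 2(i), the bounds following (19) improve to
$$N_{i,m}=N_{i,m}^0+\mathcal O_*(1),\qquad N^0_{i,m}=\mathcal O_*(\tau^{1/2}).$$
Step 1 and (19) give $\Delta^{(m)}=\mathcal O_*(\tau^{-1/10})$. By (14),
$$x_{i,k+1}=-G^{-1}M_k/k+\mathcal O_*(\tau_k^{-1/10}k^{-1/2}).$$
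Apply Lemma 6 to $U_k=M_k$, and note that $T_m\|\tilde x_{i,T_m}\|^2=\mathcal O_*(1)$. We obtain
$$\sum_{l\le T_m}x_{i,l}x_{i,l}^\top=m^3V+\mathcal O_*(\tau^{9/10}),\qquad S_{i,m}=m^3V+\mathcal O_*(\tau^{9/10}).\tag{22}$$
Let $\Pi_i:=P_i^\top(P_iVP_i^\top)^{-1}P_i$, with $\Pi_i=0$ if $s_i=0$. Outside a rare event, $S_{i,m}\succeq\frac12m^3V$, so the inverse in (19) can be expanded. Since $\Delta^{(m)}$ is bounded, rare events are negligible, and
$$\Delta^{(m)}=\frac1{nm^3}\sum_iN_{i,m}^0\Pi_iG^{-1}+\mathcal O_*(\tau^{-3/5})=\mathcal O_*(\tau^{-1/2}).\tag{23}$$

**Step 3: the second moment.** The martingales $N^0_{i,m}$ of different agents are uncorrelated, because their samples are conditionally independent. Also $\Pi_iV\Pi_i=\Pi_i$ and $\operatorname{tr}(\Pi_iV)=s_i$. By (21) and (22),
$$\mathbf E\big[N^0_{i,m}\Pi_iN_{i,m}^{0\top}\big]=\sum_{l\le T_m}\mathbf E\big[(x_{i,l}^\top\Pi_ix_{i,l})\,\nu_{i,l}\nu_{i,l}^\top\big]=s_im^3\Sigma_i+\mathcal O(\tau^{9/10}).$$
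Combining this with (23) and $G^{-1}\Sigma G^{-\top}=V$ proves the claim. □

**Theorem 2.** *Under Assumptions 1–4, the decisions deployed by DSGT-LP satisfy, for every agent $i$ and all $K\ge3$,*
$$\sum_{k=1}^K\mathbf E\big[(x_{i,k}-x_{ps})(x_{i,k}-x_{ps})^\top\big]=V\ln K+\widetilde V\ln\ln K+\mathcal O(1).\tag{24}$$
*For fixed $n$, $d$ and $\alpha$, the remainder is uniform over problems that satisfy the assumptions with common constants and have common bounds on $\|\Sigma^{-1}\|$, $\|R_i(x_{ps})\|$ and $\|x_{i,1}-x_{ps}\|$.*

*Proof.* Let $k$ lie in epoch $m$. Write $\mathbf E_m:=\mathbf E[\cdot\mid\mathcal F_{k_m}]$, $\beta_k:=(k_m/k)^{1/2}$ and $\Delta:=\Delta^{(m)}$. The matrix $\Delta$ is $\mathcal F_{k_m}$-measurable. By (21),
$$\mathbf E[M_kM_k^\top]=k\Sigma+\mathcal O(k^{5/6}),\qquad\mathbf E_m[M_kM_k^\top]=k\Sigma+\mathcal O_*(k_m+k^{5/6}).\tag{25}$$

We first show that $\bar Y_k$ and $M_k$ are nearly uncorrelated. Put $J_k:=\mathbf E_m[\bar Y_kM_k^\top]$. By (13),
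$$J_{k+1}=J_k+\mathbf E_m[a_kM_k^\top]+\mathbf E_m[\bar\nu_{k+1}\bar\nu_{k+1}^\top].$$
After inserting (14), (21) and (25), the two occurrences of $\Sigma$ cancel. This leaves
$$J_{k+1}=\Big(\mathbf I+\frac\Delta k\Big)J_k+\mathcal O_*\Big(\frac{k_m}k+\tau^{-2}\Big).$$
We know that $J_k=\mathcal O_*(k)$ and that $\{\|\Delta\|_{\rm op}>\frac14\}$ is rare. Hence
$$\|J_{k+1}\|_p\le\Big(1+\frac1{4k}\Big)\|J_k\|_p+C\Big(\frac{k_m}k+\tau^{-2}\Big).$$
Unrolling from $k_m$ gives
$$\|J_k\|_p\le Ck_m(k/k_m)^{1/4}+Ck\tau^{-2}\le Ck(\beta_k+\tau^{-2}).\tag{26}$$

Next, (13), (14), (21), (26) and $\Delta=\mathcal O_*(\tau^{-1/2})$ give
$$\mathbf E_m\big[\bar Y_{k+1}\bar Y_{k+1}^\top-\bar Y_k\bar Y_k^\top\big]=\Sigma+\mathcal O_*(\beta_k+\tau^{-1/2}).$$
Summing from $k_m$, we obtain
$$\mathbf E_m[\bar Y_k\bar Y_k^\top]=k\Sigma+\mathcal O_*\big(k(\beta_k+\tau^{-1/2})\big).\tag{27}$$

By (14),
$$k\,G\,\mathbf E[x_{i,k+1}x_{i,k+1}^\top]\,G^\top=\frac1k\mathbf E\Big[M_kM_k^\top-\Delta J_k-J_k^\top\Delta^\top+\Delta\,\mathbf E_m[\bar Y_k\bar Y_k^\top]\,\Delta^\top\Big]+\mathcal O(\tau^{-2}).$$
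Insert (25)–(27) and Lemma 3, and use $m^{-3}=1/\ln k+\mathcal O(\tau^{-4/3})$. The result is
$$\mathbf E[x_{i,k+1}x_{i,k+1}^\top]=\frac Vk+\frac{\widetilde V}{k\ln k}+\mathcal O\Big(\frac1{k\tau_k^{11/10}}+\frac{\beta_k}{k\,m^{3/2}}\Big).$$
The first error term is summable over $k$. The second sums to $\mathcal O(m^{-3/2})$ over epoch $m$, and this is summable over $m$. The rounds up to $k_1$ contribute $\mathcal O(1)$. Summing over $k$ proves (24). □

Together, the two theorems determine the local minimax deployment error up to an additive constant.

**Corollary 1.** *Let Assumption 1 hold. Let $\mathcal U$ be a nonempty bounded open set of parameters of (4) on which Assumption 2 holds with $\bar\mu$ bounded away from zero. For every positive definite $Q$,*
$$\sup_{K\ge3}\ \Big|\inf_{\text{algorithms}}\ \sup_{\Theta\in\mathcal U}\big\{\mathcal E_K-\operatorname{tr}(QV)\ln K-\operatorname{tr}(Q\widetilde V)\ln\ln K\big\}\Big|<\infty.$$
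*This holds both for centralized algorithms and for algorithms that communicate only over the network.*

*Proof.* Theorem 1 gives the lower bound. The family (4) satisfies Assumptions 3 and 4 uniformly on $\mathcal U$, so Theorem 2 gives the upper bound. □

## 5 Multi-agent Gaussian mean estimation

We evaluate the bounds for the loss $\frac12\|x-\xi\|^2$ used in [2, Section 5.1]. It has the same gradient as (4) with $H_i=\mathbf I$. Let $\Sigma_i=\sigma^2\mathbf I$, and suppose that the response matrices are entirely unknown, so that $s_i=d$. At the parameter $B_iP_i=\epsilon_i\mathbf I$ with $\epsilon_i\ge0$ and $\epsilon_{\rm avg}<1$, the expansion for $Q=\mathbf I$ reads
$$\mathcal E_K=\frac{d\sigma^2}{n(1-\epsilon_{\rm avg})^2}\big(\ln K+d\ln\ln K\big)+\mathcal O(1).$$
For the values $d=1$, $n=25$, $\sigma^2=10$ and $\epsilon_i=0.1$ of [2], this is $\frac{40}{81}(\ln K+\ln\ln K)+\mathcal O(1)$.

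The coefficient of $\ln\ln K$ does not vanish as the sensitivities tend to zero. If the data are known to be static, then $s_i=0$ and Theorem 2 gives $(d\sigma^2/n)\ln K+\mathcal O(1)$. If they are only known to respond with sensitivity below some $\epsilon>0$, then Theorem 1 forces a second term whose coefficient tends to $d^2\sigma^2/n$ as $\epsilon\to0$. The constant $C$ in (7) depends on $\epsilon$, so for weak responses this term takes longer to emerge.

## 6 Conclusion

For Gaussian linear responses, deployed decisions can match the covariance of [2, Theorem 3] to leading order. Each unknown response direction of agent $i$ then adds exactly $\operatorname{tr}(QV_i)\ln\ln K$ to the local minimax deployment error. A gradient tracking method attains the same expansion for all problems satisfying Assumptions 1–4.

The lower bound is proved for the family (4), and we have not tracked how the bounded remainders grow with $n$, $d$ or $1/(1-\rho)$. The epoch lengths of DSGT-LP were chosen for the analysis, and we make no claim about its performance at moderate horizons. Extending Theorem 1 to local perturbations of a general distribution map remains open.

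## Appendix

### A Technical lemmas

The first lemma is the standard smoothness inequality for $L^p$.

**Lemma 4.** *Let $p\ge2$, and let $a,\nu\in L^p$ be random vectors with $\mathbf E[\nu\mid a]=0$. Then $\|a+\nu\|_p^2\le\|a\|_p^2+(p-1)\|\nu\|_p^2$.*

*Proof.* The claim is trivial if $a=0$ almost surely. Otherwise $F(t):=\mathbf E\|a+t\nu\|^p$ is positive, and $f:=F^{2/p}$ has $f'(0)=0$. By Hölder's inequality,
$$f''\le\frac2pF^{2/p-1}F''\le2(p-1)F^{2/p-1}\,\mathbf E\big[\|a+t\nu\|^{p-2}\|\nu\|^2\big]\le2(p-1)\|\nu\|_p^2.$$
Taylor's formula on $[0,1]$ gives the result. □

**Lemma 5.** *Under Assumptions 2 and 3, with $r:=\|x-x_{ps}\|$,*
$$\big\|\operatorname{Cov}_{\xi\sim\mathcal D_i(x)}(\nabla\ell_i(x;\xi))-\Sigma_i\big\|\le Cr^{1/3}(1+r)^{5/3}.$$

*Proof.* Couple $\xi\sim\mathcal D_i(x)$ and $\xi'\sim\mathcal D_i(x_{ps})$ optimally, and put $g:=\nabla\ell_i(x;\xi)$ and $g':=\nabla\ell_i(x_{ps};\xi')$. Then $\|g-g'\|_1\le L(1+\epsilon_i)r$ and $\|g-g'\|_4\le C(1+r)$. Interpolation gives $\|g-g'\|_2\le Cr^{1/3}(1+r)^{2/3}$. The two covariances differ by at most $\|g-g'\|_2\big(\|g-\mathbf Eg\|_2+\|g'-\mathbf Eg'\|_2\big)$, and Assumption 3(b) bounds the last factor by $C(1+r)$. □

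**Lemma 6.** *Let $U_{k+1}=U_k+a_k+\nu_{k+1}$, where $U_k$ and $a_k$ are $\mathcal F_k$-measurable and $(\nu_k)$ is a martingale difference sequence. In the notation of Section 4, suppose that*
$$U_k=\mathcal O_*(k^{1/2}),\quad a_k=\mathcal O_*(k^{-1/2}),\quad\nu_k=\mathcal O_*(1),\quad\mathbf E[\nu_{k+1}\nu_{k+1}^\top\mid\mathcal F_k]=\Sigma+\mathcal O_*(k^{-1/6}).$$
*Then, uniformly over $1\le t<t'$ and with $\ell:=\ln(t'/t)$,*
$$\sum_{k=t}^{t'-1}\Big(\frac{U_kU_k^\top}{k^2}-\frac{U_ka_k^\top+a_kU_k^\top}k\Big)=\ell\,\Sigma+\mathcal O_*(1+\sqrt\ell).$$

*Proof.* Expanding the recursion gives
$$\frac{U_{k+1}U_{k+1}^\top}{k+1}-\frac{U_kU_k^\top}k=-\frac{U_kU_k^\top}{k^2}+\frac{U_ka_k^\top+a_kU_k^\top+\Sigma}k+D_{k+1}+\mathcal O_*(k^{-7/6}),$$
where $D_{k+1}=\mathcal O_*(k^{-1/2})$ is a martingale difference. Sum over $k$. The left side telescopes to $\mathcal O_*(1)$, and Lemma 4 gives $\sum_kD_{k+1}=\mathcal O_*(1+\sqrt\ell)$. □
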